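# UNSTABLE FLOW MAPS: A REWARD TILT OF SIZE exp(−d^c) CAN CHANGE ALMOST EVERY OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistency models, MeanFlow, and trajectory distillation share one target: the probability-flow map from Gaussian seeds to samples. Analyses of reward alignment for these generators rely on that map responding moderately when the terminal law is tilted. We show that it need not. In every large dimension $d$, we construct a law in the ball of radius $\sqrt d$ and a bounded advantage $A$ with the following property. Reweighting the law by $1+\eta A$, with $\eta=\exp(-d^c)$, replaces the output of almost every seed by a nearly orthogonal vector. Scores and integration are exact, and the effect survives early stopping at a constant noise level. Conversely, for every law in that ball, a total-variation perturbation of size $\exp(-C\sqrt d)$ barely moves the map. The worst-case precision needed to determine a flow map is therefore $\exp(-d^{\Theta(1)})$. As consequences, the finite-step gap of Displacement Matching can exceed $\exp(d^c)$, and learning a flow map can require $\exp(d^c)$ samples when its output law is essentially known.

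## 1 INTRODUCTION

Many few-step generators are trained to reproduce finite-interval maps of the probability-flow ODE (Song et al., 2023; Geng et al., 2025). Reward alignment tilts their terminal law, and the tilted law has a flow map of its own. MeanFlowNFT guarantees policy improvement when the student attains this new map (Huang et al., 2026). Displacement Matching (DM; Anonymous, 2027) approximates the required head increment by the change in posterior mean. Its guarantee has a residual proportional to the gap $\varepsilon_K$ between the two, which it bounds under regularity assumptions.

Both approaches raise the same question: how far does the flow map move when the law moves slightly? Grönwall's inequality permits exponential amplification, but the familiar examples suggest that this is pessimistic. A two-mode mixture has a very large flow derivative only on a very small set of seeds. In one dimension, the $L^2$ distance between two flow maps equals the Wasserstein distance between their laws. In practice, separately trained diffusion models often send a seed to nearly the same image (Kadkhodaie et al., 2024; Zhang et al., 2024). One might therefore expect typical seeds to obey a polynomial stability bound.

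We prove that no such bound exists. The flow of a suitable sparse law behaves like a sequence of clocks. Each clock fixes one real number when it expires, and that number sets the speed of the next clock. A change of speed shifts the expiry time and is amplified. Polynomially many clocks fit into a narrow range of noise levels, and their gains multiply. The last stage converts the accumulated change into a different output. Our contributions are:

1. We construct a tilt of size $\exp(-d^c)$ that makes the old and new outputs nearly orthogonal for all but a $d^{-c}$ fraction of seeds (Theorem 1).
2. We prove a stability bound for all bounded laws, without smoothness assumptions. It replaces the Grönwall exponent $d$ by $\sqrt d$ (Theorem 2).
3. We deduce that $\varepsilon_K$ has no polynomial bound, and that matching trajectories can be statistically far harder than matching distributions (Section 3).

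## 2 METHOD

### 2.1 Exact Heads and the Flow Map

We suppress the condition. For the forward process $x_t=\alpha_tX+\sigma_tg$, with $X\sim p$ and $g\sim\mathcal N(0,I_d)$, use the coordinates $u=\alpha_t/\sigma_t$ and $v=x_t/\sigma_t$. The posterior mean and the probability flow are

$$\mu_p(v,u)=\mathbb E[X\mid uX+g=v],\qquad \dot V_u=\mu_p(V_u,u),\qquad V_0=z\sim\mathcal N(0,I_d).\tag{1}$$

Let $\mathcal P_d$ be the set of laws supported in $\{|x|\le\sqrt d\}$. For $p\in\mathcal P_d$ the field is smooth and bounded, $V_u$ has the law of $uX+g$, and $D_v\mu_p=u\operatorname{Cov}(X\mid v)$. The *flow map* is $\Psi_p(z)=\lim_{u\to\infty}V_u/u$. It exists almost surely and has law $p$, because

$$\frac{d}{du}\frac{V_u}{u}=-\frac{\mathbb E[g\mid uX+g=V_u]}{u^2},\qquad\text{so}\qquad \mathbb E\Big|\Psi_p-\frac{V_u}u\Big|^2\le\frac d{u^2}.\tag{2}$$

On a schedule $0=u_0<\dots<u_K=\infty$, a flow-consistent student has heads equal to the average velocities of (1). In particular, its first head is $f_{p,0}(z)=(V_{u_1}-z)/u_1$.

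### 2.2 From Small Tilts to Large Head Increments

Let $|A|\le1$, $\mathbb E_pA=0$, and $0\le\eta\le1/2$. The tilted law $p_\eta=(1+\eta A)p$ is within total variation $\eta/2$ of $p$. Its posterior displacement is small at every input and every level:

$$|\mu_{p_\eta}-\mu_p|=\frac{\eta\,|\operatorname{Cov}(A,X\mid v)|}{1+\eta\,\mathbb E[A\mid v]}\le2\eta\sqrt d.\tag{3}$$

The flow map can nevertheless change completely.

**Theorem 1 (Instability of the flow map).** *There is an absolute constant $c>0$ such that, for every large $d$, there are $p\in\mathcal P_d$ and a 1-Lipschitz advantage $A$ as above with the following properties.*

*(i) For each $\eta\in[e^{-d^c},1/2]$, with probability at least $1-d^{-c}$ over the seed,*

$$|\langle\Psi_p(z),\Psi_{p_\eta}(z)\rangle|\le d^{1-c},\qquad|\Psi_p(z)-\Psi_{p_\eta}(z)|^2\ge(2-d^{-c})\,d.$$

*(ii) With probability at least $1-d^{-c}$, the flow of $p_\eta$ satisfies $|\partial_\eta V_u|\ge e^{2d^c}$ at $\eta=0$, for all $u\in[d^{-1/4},d]$.*

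**Remark 1 (Early stopping).** By (2), the early-stopped outputs $V_{10}/10$ of the two flows are still at root-mean-square distance at least $\sqrt d$. Their laws are smooth, with density ratio in $[1-\eta,1+\eta]$. The effect does not come from singular behavior near zero noise.

### 2.3 A Chain of Clocks

Write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function, and tail. For large absolute integers $k_1,k_2$, set

$$\Lambda=m^{k_1},\qquad W=\Lambda^2,\qquad T=\Lambda^6,\qquad\kappa=T^{-k_2}.$$

Here $m$ is the largest integer with $T^{12}\kappa^{-2}\le d$, so it grows as a fixed power of $d$.

**Amplitudes.** For $1\le j\le m$, let $I_j=[T-(3j-1)W,\ T-(3j-2)W]$. Let $\psi_j$ be the increasing affine map from $I_j$ onto $[-1,1]$. For $|\beta|\le1/2$, define a density on $I_j$ and a link function by

$$k_{j,\beta}(a)=\frac{1+\beta\psi_j(a)}W,\qquad F(a)=\tfrac12\sin(a/\Lambda).$$

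Given $\theta\in[0,1/2]$, draw a Markov chain with $a_1\sim k_{1,\theta}$ and $a_j\sim k_{j,F(a_{j-1})}$.

**Sparse code.** A *group with threshold $T'$* is a set of $\lceil1/\bar\Phi(T')\rceil$ coordinates, called slots. Take $m$ groups with threshold $T$, called *blocks*. Also take one *output group*, with threshold $4T^2$, for each possible value of $(\lfloor a_1\rfloor,\dots,\lfloor a_m\rfloor)$. Form a vector $w$ by placing $a_j$ in a uniform slot of block $j$, and placing $T^2$ in a uniform slot of the selected output group. All other entries are zero.

**Embedding.** Let $Q$ have $d$ rows and one column per slot, with

$$\max_{i,l}|(Q^\top Q-I)_{il}|\le\kappa.\tag{4}$$

Lemma 1 supplies $Q$. Let $p_\theta$ be the law of $X=Qw$, and put $p=p_0$. By (4), $Q$ is a near-isometry on vectors with $2m+2$ nonzero entries. Thus $A=\psi_1(a_1)$ is a 1-Lipschitz function of $X$. It extends to $\mathbb R^d$ with the same bounds, and $p_\theta=(1+\theta A)p$. At the end of the proof we enlarge $X$ to radius $\sqrt d$, which only rescales $u$.

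The mechanism is as follows. Noise alone produces a maximum near $T$ in each block, so the spike $a_j$ is invisible until $ua_j$ reaches $T$. It is then located, and its height is known to within $O(1)$. If $\zeta$ is the largest initial coordinate in a block of $N$ slots, then $H=N\bar\Phi(\zeta)$ is nearly a standard exponential variable. The flow runs $H$ down at the hazard rate of the amplitude law and creates the spike when $H$ expires. Consequently, $a_j$ is approximately the $e^{-H}$ quantile of $k_{j,F(a_{j-1})}$. The derivative of this quantile in $a_{j-1}$ is typically of order $W/\Lambda=\Lambda$.

This description is only polynomially accurate, so it cannot by itself track a perturbation of size $e^{-m}$. Appendix A works with the linearized flow, where every error is proportional to the current perturbation.

### 2.4 Why the Amplification Is Limited

For $p\in\mathcal P_d$, the uniform bound $\|\operatorname{Cov}(X\mid v)\|\le d$ allows amplification $e^{O(d)}$ at constant $u$. A typical trajectory stretches much less. Large posterior covariance forces the denoising error to fall quickly, and that error is at most $d$ to begin with.

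**Theorem 2 (Stability without regularity).** *There is an absolute constant $C$ such that, for all $p,q\in\mathcal P_d$ with $\mathrm{TV}(p,q)\le\eta<1$,*

$$\frac1d\,\mathbb E|\Psi_p(z)-\Psi_q(z)|^2\le C\left(\frac{\sqrt d}{\log(1/\eta)}\right)^{2/3}.$$

Together, the two theorems place the worst-case stability threshold between $e^{-C\sqrt d}$ and $e^{-d^c}$.

## 3 CONSEQUENCES

### 3.1 Reward Alignment

DM compares the exact head response with the posterior response through

$$\varepsilon_K=\max_{k<K}\big\|\partial_\eta f_{p_\eta,k}-\partial_\eta\mu_{p_\eta}(\cdot,u_k)\big\|_{L^2}.$$

The derivatives are taken at $\eta=0$, and the norm is under the noisy marginal at level $k$.

**Corollary 1 (Size of the finite-step gap).** *For the law and advantage of Theorem 1, every schedule with $d^{-1/4}\le u_1\le d$ has $\varepsilon_K\ge e^{d^c}$.*

For large $d$, this covers every fixed schedule with $K\ge2$. It does not contradict the estimate $\varepsilon_K=O(h_K)$ of Anonymous (2027), where $h_K$ is the largest step. It shows that the constant in that estimate can be stretched-exponential in $d$, even for bounded data and a Lipschitz advantage.

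### 3.2 Distillation

**Corollary 2 (Trajectories versus distributions).** *Let $\eta=e^{-d^c}$, and let the target be either $p$ or $p_\eta$. Suppose a procedure receives at most $1/\eta$ target samples and unlimited access to a denoiser with uniform error at most $2\eta\sqrt d$. For one of the two targets and an admissible denoiser, the map $\widehat\Psi$ that it returns satisfies*

$$\mathbb E|\widehat\Psi(z)-\Psi_{\rm target}(z)|^2\ge d/5.$$

*In contrast, $\Psi_p$ generates either target to total variation $\eta/2$ using no samples.*

The procedure may use any architecture, any number of steps, and unlimited computation. Accurate scores alone therefore cannot explain why separately trained models agree seed by seed. An explanation must use further structure in the data or in training.

## 4 RELATED WORK

**Stability of probability flows.** The map $\Psi_p$ is the heat-flow transport of Kim & Milman (2012) and the probability-flow sampler of Song et al. (2021). Mikulincer & Shenfeld (2023) bound its Lipschitz constant. For Gaussian mixtures, their bound is exponential in the squared radius. Chewi et al. (2025) prove stability in the target under regularity assumptions, and Benton et al. (2024) bound flow-matching error through integrated Lipschitz constants. To our knowledge, no earlier result shows stretched-exponential amplification on typical seeds at constant noise. Theorem 2 follows the idea of Crippa & De Lellis (2008) that integrated stretching yields logarithmic stability. It combines that idea with the covariance identity of stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022).

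**Sharp thresholds and triangular transport.** Our blocks use the threshold of the random energy model (Derrida, 1981), whose role in diffusion was studied by Biroli et al. (2024). The embedding is a sparse superposition code (Joseph & Barron, 2012). Xun & Price (2026) use narrow informative windows to prove query lower bounds, and Kou & Wang (2026) use blocks with separated codebook rates to prove round lower bounds. Those results concern the cost of sampling a law, whereas ours concern how well the law determines its seed-to-sample map. The quantile recursion of Section 2.3 is a Knothe–Rosenblatt map. Carlier et al. (2010) obtain such maps from optimal transport by separating scales. Here, separated detection thresholds produce the triangular structure at a single scale.

## 5 CONCLUSION

The probability-flow map can amplify a reward tilt by $\exp(d^c)$ on almost every seed, while perturbations below $\exp(-C\sqrt d)$ are always harmless. General alignment guarantees with polynomial constants therefore cannot rest on closeness to the exact tilted head. We have not optimized $c$, and whether it can approach $1/2$ remains open. Our law uses an exponentially large dictionary, and we do not claim that its denoiser is efficient or that natural images behave similarly.

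## AI USE STATEMENT

This paper was produced by an AI language model. It contains no experiments, and its proofs have not been machine-checked.

## REFERENCES

Anonymous. Displacement matching: One objective for reward alignment and distillation in few-step generators. Under review at ICLR, 2027.

J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

G. Biroli, T. Bonnaire, V. De Bortoli, and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.

G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 2010.

S. Chewi, A.-A. Pooladian, and M. S. Zhang. Stability of the Kim–Milman flow map. arXiv preprint, 2025.

G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.

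B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

Z. Geng, M. Deng, X. Bai, J. Z. Kolter, and K. He. Mean flows for one-step generative modeling. In *NeurIPS*, 2025.

Y. Huang, X. Zhou, J. Zhang, L. Bo, and T. Pang. MeanFlowNFT: Bringing forward-process RL to average-velocity generators. arXiv:2607.15273, 2026.

A. Joseph and A. R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 2012.

Z. Kadkhodaie, F. Guth, E. P. Simoncelli, and S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. In *ICLR*, 2024.

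Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*, 2023.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

Y. Song, P. Dhariwal, M. Chen, and I. Sutskever. Consistency models. In *ICML*, 2023.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

H. Zhang et al. The emergence of reproducibility and consistency in diffusion models. In *ICML*, 2024.

## A PROOF OF THE INSTABILITY THEOREM

### A.1 Conventions and good seeds

The letter $C$ denotes an absolute constant, and $B$ denotes a power $m^C$. The symbol $\tilde\kappa$ denotes a quantity of size at most $T^C\kappa$, in the supremum norm for vectors. These exponents may change between lines, but they do not depend on $k_1$, $k_2$, or the block index. Only finitely many occur. We may therefore fix $k_1,k_2$ so that every $B$ is $o(\Lambda^{1/10})$ and every $\tilde\kappa$ is $o(T^{-10})$. For large $m$, we also have $\log T\le m$ and $e^{-W}\le\kappa$.

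Set $\tau_j=T/(T-3jW)$. *Stage $j$* is the interval $[\tau_{j-1},\tau_j]\subset[1,2]$, of length $O(W/T)$. For $a\in I_j$, we have $ua\le T-W$ before this stage and $ua\ge T+W$ after it.

For a group with $N$ slots and threshold $T'$, put

$$H(s)=N\bar\Phi(s),\qquad h(s)=N\varphi(s)=-H'(s).$$

Then $1\le H(T')\le2$, and Mills' inequality gives $s\le h(s)/H(s)\le s+1$ for $s\ge0$.

**Lemma 1 (Good seeds).** *There is a matrix $Q$ satisfying (4) for which the following hold with probability $1-O(1/m)$ over $z$. Put $\xi^0=\sqrt d\,Q^\top z/|z|$, and number the slots of each group in decreasing order of $\xi^0$.*

- *(G0) $\|\xi^0\|_\infty\le T^3$ and $Q^\top z=\xi^0+\tilde\kappa$.*
- *(G1) In every group, $H(\xi_1^0)\ge e^{-W}$. The count $n^0(s)=\#\{i:\xi_i^0\ge s\}$ satisfies $|n^0(s)-H(s)|\le H(s)^{3/4}$ whenever $H(s)\ge m^4$.*
- *(G2) In every block, $m^{-2}\le H(\xi_1^0)\le2\log m$ and $H(\xi_1^0)+m^{-2}\le H(\xi_2^0)\le m^2$.*

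*Proof.* Give $Q$ independent $\mathcal N(0,1/d)$ entries. There are $e^{O(T^4)}$ columns, and each entry in (4) fails with probability at most $2e^{-d\kappa^2/C}$. A union bound gives (4). The entries of $\xi^0$ are independent standard normals, and $|z|/\sqrt d=1+O(\kappa)$ except with exponentially small probability. This gives (G0).

Before ordering, the values $H(\xi_i^0)$ are independent and uniform on $[0,N]$. When $H(s)=k$ is an integer, Chernoff's bound gives $|n^0(s)-k|\le k^{3/4}/2$ except with probability $2e^{-\sqrt k/12}$. Monotonicity handles noninteger values. Also, $\mathbb P(H(\xi_1^0)<e^{-W})\le e^{-W}$. Summing over $k\ge m^4$ and over at most $m+(W+1)^m$ groups gives (G1).

The minimum of these uniforms and the following spacing both have tail $(1-x/N)^N$. Hence (G2) fails with probability $O(m^{-2})$ per block. Fubini's theorem now fixes $Q$. □

Until Section A.6, fix a good seed and any $\theta\in[0,1/2]$. All estimates in between are deterministic.

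### A.2 Reduction to the visible blocks

Let $V$ be the flow of $p_\theta$. Put $\xi=Q^\top V$, $\delta=\partial_\theta\xi$, and $\delta^*(u)=1+\sup_{u'\le u}\|\delta(u')\|_\infty$. The posterior of $w$ has likelihood $\exp(u\langle w,\xi\rangle-u^2|Qw|^2/2)$. With moments taken under this posterior,

$$\dot\xi=Q^\top Q\,\mathbb E[w],\qquad\dot\delta=Q^\top Q\operatorname{Cov}\big(w,\ u\langle w,\delta\rangle+A_\theta\big),\qquad A_\theta=\frac A{1+\theta A}.\tag{5}$$

Since $\|w\|_1\le2T^2$, replacing $|Qw|^2$ by $|w|^2$ changes the posterior density by a factor $1+\tilde\kappa$ for $u\le2$. Call the result the *orthogonal posterior*. Let $\mathbb P_j$ be the orthogonal posterior of the first $j$ blocks, computed from those blocks alone. For $u\le\tau_j$, call all other groups *dormant*.

For a set of slots in one group, with counting function $n$, Fubini's theorem gives

$$L(\lambda):=\frac1N\sum_ie^{\lambda\xi_i-\lambda^2/2}=\int\frac{n(s)}{H(s)}K_\lambda(s)\,ds,\qquad K_\lambda(s)=\lambda e^{\lambda s-\lambda^2/2}\bar\Phi(s).\tag{6}$$

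Here $K_\lambda\le1$ is the density of an $\mathcal N(\lambda,1)$ variable minus an independent exponential variable of rate $\lambda>0$.

**Lemma 2 (Dormant groups).** *For $0\le j\le m$ and $u\le\tau_j$, dormant coordinates satisfy $\xi=\xi^0+\tilde\kappa$ and $\delta=\tilde\kappa\delta^*$. With all vectors restricted to the first $j$ blocks,*

$$\dot\xi=\mathbb E_j[w]+\tilde\kappa,\qquad\dot\delta=\operatorname{Cov}_j\big(w,\ u\langle w,\delta\rangle+A_\theta\big)+\tilde\kappa\delta^*.\tag{7}$$

*Proof.* In a dormant group with threshold $T'$, the scaled amplitude $\lambda=ua$ is at most $T'-W$. By (G1), $n^0/H=1+O(e^{-T/8})$ below $T'-1$, and $n^0/H\le Be^W$ everywhere. The mass of $K_\lambda$ above $T'-1$ is at most $\bar\Phi(W-1)$. Thus $L(\lambda)=1+\tilde\kappa$ at $\xi^0$. Each individual term in $L$ is at most $e^W\varphi(W)$, as one sees by evaluating it where $H=e^{-W}$.

As long as the group remains within $T^{-3}$ of $\xi^0$, each of its slots therefore has posterior probability at most $e^{-W}$, conditionally on all amplitudes. By (4) and (5), its coordinates satisfy $\dot\xi=\tilde\kappa$ and $\dot\delta=\tilde\kappa\delta^*$. They never leave that neighborhood, and $L=1+\tilde\kappa$ throughout. Summing out the dormant slots multiplies the amplitude prior by $1+\tilde\kappa$. The posterior of the first $j$ blocks thus has density $1+\tilde\kappa$ relative to $\mathbb P_j$. Substituting into (5) gives (7). □

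Because $k_{j,\beta}$ is affine in $\beta$, block $j$ has effective prior $k_{j,\beta}$ under $\mathbb P_j$, where

$$\beta=\theta\quad(j=1),\qquad\beta=\mathbb E_{j-1}F(a_{j-1})\quad(j>1).\tag{8}$$

### A.3 The trajectory of one clock

In this subsection and the next, restrict $\xi$ to block $j$ and time to stage $j$. Suppressing $u$ and $\beta$ from the notation, define

$$G(s)=\int\Phi(s-ua)k_{j,\beta}(a)\,da,\qquad\rho=\partial_sG,\qquad J=-\partial_uG.$$

We have $\rho\le2/W$ and $T\rho/2\le J\le T\rho$. Also, $\rho(s)\ge1/(CW)$ whenever $s/u\in I_j$. The block's partition function $Z$ and posterior mean $M$ are

$$Z=\sum_i\frac{\rho(\xi_i)}{h(\xi_i)},\qquad M_i=\frac{J(\xi_i)}{h(\xi_i)Z}.$$

Write $\zeta=\xi_1$, $H_i=H(\xi_i)$, and $H_1^0=H(\xi_1^0)$. From now on, $L$ and $n$ refer to the slots $i\ne1$. Their contribution to $Z$ is $S=\int L(ua)k_{j,\beta}(a)\,da$.

**Lemma 3 (Clock invariant).** *Suppose $\dot\xi=M+\tilde\kappa$, $\xi(\tau_{j-1})=\xi^0+\tilde\kappa$, $|\beta|\le1/2$, and $|\dot\beta|\le m^2$. Throughout the stage:*

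- *(a) $H_i\ge H_1+m^{-2}/2$ for $i\ne1$, and $Z\ge m^{-2}/4$.*
- *(b) $\sum_{i\ne1}H_i^{-2}\le B$. For $T/2\le\lambda\le2T$, $L(\lambda)=\Phi(T-\lambda)+O(B/T)$. Hence $S=G(T)+O(B/T)$.*
- *(c) $G(\zeta)=e^{H_1-H_1^0}+O(BW/T)$. In particular, $G(\zeta)\ge m^{-2}/2$.*
- *(d) If $H_1\le m^{-2}/2$, then $\zeta/u$ lies in $I_j$ at distance at least $W/B$ from its endpoints, and $Z\ge1/(CWh(\zeta))$.*

*At the end of the stage, $\zeta\ge T+W/2$.*

*Proof.* Replace $\xi$ by $\xi^0+\int M$. This changes $M_i,H_i,L,Z$ by factors $1+\tilde\kappa$, and changes $G(\zeta)$ by $\tilde\kappa$. The estimates below leave room for these errors. We may thus assume that $\xi$ starts at $\xi^0$ and that

$$\dot H_i=-(1+\tilde\kappa)J(\xi_i)/Z.\tag{9}$$

Work up to the first time that $Z=m^{-2}/8$ or $\min_{i\ne1}H_i=m^{-2}/4$. Both quantities start above these values. Proving (a) will show that this time does not occur.

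**Step 1: the other slots.** By (9), each $H_i$ decreases by at most $B$. Hence (G1) gives $|n(s)-H(s)|\le B+2H(s)^{3/4}$. Moreover, $n(s)=0$ when $H(s)<m^{-2}/4$. These facts bound $\sum_{i\ne1}H_i^{-2}$.

They also show that $|n/H-1|\le BH^{-1/4}$ below $T$. Above $T$, the ratio $n/H$ is at most $B$ and vanishes beyond $T+B/T$. Mills' inequality gives $\int_{s\le T}H^{-1/4}K_\lambda\le C/T$, and $\int_{s\le T}K_\lambda=\Phi(T-\lambda)+O(1/\lambda)$. Equation (6) now proves (b).

**Step 2: the leading slot.** Since $\dot\zeta\,(h(\zeta)S+\rho(\zeta))=(1+\tilde\kappa)J(\zeta)$,

$$\frac d{du}G(\zeta)=S\dot H_1+O(B),\qquad\frac d{du}\big(G(\zeta)e^{-H_1}\big)=e^{-H_1}\big[(S-G(\zeta))\dot H_1+O(B)\big].$$

By (b), $|S-G(\zeta)|\le B/T+2|\zeta-T|/W$. Its integral against $|dH_1|=h(\zeta)\,d\zeta$ is at most $B/T$. Initially $G(\zeta)=1+\tilde\kappa$, and always $e^{H_1}\le m^2$. Integration proves (c).

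If $H_1\le m^{-2}/2$, then (c) and (G2) place $G(\zeta)$ in $[m^{-2}/2,\,1-m^{-2}/4]$. Since $G(s)$ differs from the prior probability of $\{a\le s/u\}$ by $O(1/W)$, this proves (d). At time $\tau_j$, every $ua$ is at least $T+W$, so (c) forces $\zeta\ge T+W/2$.

**Step 3: proof of (a).** If $\zeta\le T+1$, then $Z\ge S=G(\zeta)+O(1/W)\ge m^{-2}/3$. Otherwise (d) gives $Z\ge1$.

Fix $i\ne1$. At the first time that $H_i\le m$, the gap $H_i-H_1$ is at least $m^{-2}$. Afterwards, as long as $H_1\ge1/T$, both $\xi_i$ and $\zeta$ lie within $B/T$ of $T$. In this range $|\partial_s\log J|\le CW$, so (9) gives $\dot H_i/\dot H_1=1+O(BW/T)$. Once $H_1<1/T$, (d) bounds the same ratio by $C$. The gap therefore loses at most $BW/T$, which proves (a). □

### A.4 The gain of one clock

Let $\pi=1-S/Z$ be the posterior probability of slot 1. A prime on a vector removes that slot.

**Lemma 4 (Linear response).** *Along a solution as in Lemma 3:*

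*(i) $\int T^2\pi(1-\pi)\,du\le C\log T$. The propagators of $\dot\delta=(D_\xi M)\delta$ have $\ell^\infty$ operator norm at most $T^C$.*

*(ii) Let $\dot\delta=(D_\xi M)\delta+(\partial_\beta M)b(u)$, with $\delta(\tau_{j-1})=0$ and $|b|\le1$. Then $|\delta_1|\le BW$ and $\|\delta'\|_2\le B/T$. If also $b\ge m^{-3}$ throughout, then $\delta_1(\tau_j)\ge W/B$.*

*Proof.* **Step 1: a bound on all perturbations.** Lemma 3 gives

$$1-\pi\le C\min\{1,Wh(\zeta)\},\qquad1/Z\le B\min\{1,Wh(\zeta)\}.$$

Now $\dot\zeta=M_1+\tilde\kappa$, and $\zeta$ starts above $T-C(\log m)/T$. Since $h(s)\le CTe^{-T(s-T)}$ for $s\ge T$,

$$\int M_1\min\{1,Wh(\zeta)\}\,du\le\frac{C\log T}T.\tag{10}$$

As $M_1\ge T\pi/2$, the first assertion follows.

The matrix $D_\xi M$ equals $u\operatorname{Cov}(w)$. Given the slot, the amplitude has variance at most $C$, because its density is comparable to a truncated Gaussian of variance at most one. A slot with probability $\pi_i$ therefore has absolute row sum at most $C(1+T^2\pi_i(1-\pi_i))$. For $i\ne1$ we have $\pi_i\le\min\{\pi,1-\pi\}$, so $\pi_i(1-\pi_i)\le\pi(1-\pi)$. Grönwall's inequality proves (i).

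**Step 2: response of the other slots.** If $\xi_i\ge T/2$, then $M_i\le C/(WZH_i)$. The function $J/h$ is increasing, so the remaining slots have $M_i\le C/(WZH(T/2))$, and their sum is at most $2T/Z$. With Lemma 3(b), this gives $\|M'\|_2\le B/(WZ)$. Hence, using (10),

$$\|M'\|_2\le\frac BW,\qquad\int\|M'\|_2\,du\le\frac BT,\qquad\int M_1\|M'\|_2\,du\le\frac B{WT}.\tag{11}$$

Up to $\tilde\kappa$, the integral of $\max_{i\ne1}M_i$ is the increase in $\max_{i\ne1}\xi_i$. By (G2) and Lemma 3(a), it is at most $C(\log m)/T$.

Put $\gamma_i=\partial_\beta\log M_i$, so $|\gamma_i|\le4$. The equation in (ii) reads

$$\dot\delta_i=u\,\mathbb E[w_i^2]\delta_i-uM_i\langle M,\delta\rangle+M_i\gamma_ib.$$

The contribution of $-uM'M'^\top$ cannot increase $\|\delta'\|_2$. Thus

$$\frac d{du}\|\delta'\|_2\le2T\big(\max_{i\ne1}M_i\big)\|\delta'\|_2+\|M'\|_2\,(2M_1|\delta_1|+4).$$

Define

$$\omega=h(\zeta)Z=h(\zeta)S+\rho(\zeta),\qquad y=\omega\delta_1,\qquad Y=\sup|y|.$$

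Lemma 3(a) and (d) give $\omega\ge1/(BW)$. Grönwall's inequality and (11) now yield

$$\sup\|\delta'\|_2\le B(1+Y)/T.\tag{12}$$

**Step 3: response of the leading slot.** We have $\omega M_1=J(\zeta)$ and $\partial_sJ=-\partial_u\rho$. Therefore

$$\partial_u\omega+\partial_\zeta(\omega M_1)=h(\zeta)\,\partial_uS.$$

This identity cancels the large self-interaction of slot 1. Differentiating $y$ gives

$$\dot y=\vartheta y+J(\zeta)\big(\gamma_1b-u\langle M',\delta'\rangle\big),\qquad\vartheta=\frac{\partial_uS}Z+O(B).\tag{13}$$

The $O(B)$ term collects $u\|M'\|_2^2$, the term $\dot\beta\,\partial_\beta\log Z$, and the error in $\dot\xi$.

Integrating by parts in $a$ and using $L\le2$ gives $|\partial_uS|\le CT/W$. Let $x=(T/u-\min I_j)/W$. It decreases from $2$ to $-1$ at speed at least $T/(4W)$. For $x\ge0$, Lemma 3(a) and (b) give $Z\ge(x+m^{-2})/C$. For $x<0$, we have $G(T+1)=O(1/W)$, so Lemma 3(c) and (d) force $\zeta>T+1$ and $Z\ge1$. It follows that $\int|\vartheta|\,du\le C\log m$. Every integrating factor in (13) thus lies in $[1/B,B]$.

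Since $\int J(\zeta)\,du\le C$, (11) and (12) bound the total effect of $\langle M',\delta'\rangle$ on $y$ by $B(1+Y)/(WT)$. Hence $Y\le B+B(1+Y)/(WT)$, so $Y\le B$. This proves both upper bounds in (ii).

**Step 4: the input has one sign.** The function $\psi_j/(1+\beta\psi_j)$ is increasing. The quantity $\gamma_1$ is the difference of its means under two densities. The first is proportional to $a\,\varphi(\zeta-ua)k_{j,\beta}(a)$. The second is a mixture of densities proportional to $\varphi(\xi_i-ua)k_{j,\beta}(a)$. Since $\xi_i\le\zeta$, the first dominates each component in likelihood ratio. Hence $\gamma_1\ge0$.

Consider the period in which $H_1^0-H_1$ passes from $m^{-2}/4$ to $m^{-2}/2$. By Lemma 3(c), $1-G(\zeta)$ has order $m^{-2}$. So $\zeta/u$ lies in $I_j$, within $O(W/m^2)$ of its upper endpoint, and the first mean is at least $2/3-o(1)$. In the same period, $\rho(\zeta)/h(\zeta)=o(1)$ and $G(T)=1-o(1)$. Lemma 3(b) and $\int\psi_j=0$ give $Z=1+o(1)$ and $\partial_\beta Z=o(1)$. The second mean is therefore $o(1)$, and $\gamma_1\ge1/2$.

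By (9), $\int J(\zeta)\gamma_1\,du\ge m^{-2}/10$. Equation (13) then gives $y(\tau_j)\ge1/B$. At that time $\omega\le C/W$, so $\delta_1(\tau_j)\ge W/B$. □

### A.5 Composition of the stages

Restore the block indices. Put $\zeta_k=\xi_{k,1}$ and $\hat a_k(\theta)=\zeta_k(\tau_k)/\tau_k$.

**Lemma 5 (Finished blocks).** *Lemma 3 applies at every stage. During stage $j$, each block $k<j$ has $\zeta_k/u=\hat a_k+o(1)$. Under both $\mathbb P_{j-1}$ and $\mathbb P_j$, its spike occupies slot 1 except with probability $e^{-T}$, and*

$$\mathbb E|a_k-\hat a_k|^4\le C,\qquad\operatorname{Var}(a_k)\ge1/C.\tag{14}$$

*Proof.* Use induction on $j$. For $j=1$, $\beta$ is constant, and Lemma 2 gives the remaining hypotheses.

Fix $k<j$. Suppose that, since time $\tau_k$, the ratio $\zeta_k/u$ has moved by at most one and the other slots by at most $T^{-3}$. By Lemma 3, $\zeta_k/u$ is deep inside $I_k$, $\zeta_k\ge T+W/4$, and $L\le2$. Given the other amplitudes, the prior density of $a_k$ lies between $1/(CW)$ and $C/W$. The posterior probability of a slot other than 1 is consequently at most $CWh(\zeta_k)\le e^{-T}$. Given slot 1, the density of $a_k$ is comparable to $\varphi(\zeta_k-ua)$ on $I_k$. This proves (14).

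By (7), the other slots have speed $\tilde\kappa$, and $\zeta_k/u$ has speed $O(1)$. All stages together last $O(mW/T)=o(1)$, so the supposed bounds never fail.

Finally, differentiate (8) along the trajectory. When all earlier spikes occupy slot 1, the time derivative of the log likelihood is a nonrandom term minus

$$\sum_{k<j}(\zeta_k-ua_k)(\dot\zeta_k-a_k).$$

By (14), its covariance with $F(a_{j-1})$ is $O(m)$. The exceptional slots contribute $\tilde\kappa$. Thus $|\dot\beta|\le m^2$, and Lemma 3 applies at stage $j$. □

**Proposition 1 (Exponential response).** *Let $D_0=1$ and $D_j=|\delta_{j,1}(\tau_j)|$. If $|\cos(\hat a_k/\Lambda)|\ge m^{-2}$ for every $k<j$, then $D_j\ge m^{6j}$.*

*Proof.* We prove three statements together by induction:

- $D_j\ge m^6D_{j-1}$.
- Every other coordinate of $\delta(\tau_j)$ has size at most $2D_{j-1}$.
- $\|\delta\|_\infty\le TD_{j-1}$ on $[0,\tau_j]$.

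By (7), (8), and the chain rule, the active block obeys

$$\dot\delta_j=(D_\xi M)\delta_j+(\partial_\beta M)b+\tilde\kappa\delta^*,\tag{15}$$

with initial value $\tilde\kappa\delta^*$. Here $b$ is the total derivative of $\beta$ in $\theta$. By Lemma 4(i), the initial value and the error term change the solution by only $\tilde\kappa\delta^*$. For $j=1$ we have $b=1$, and Lemma 4(ii) proves all three statements.

Let $j>1$ and $D=D_{j-1}\ge m^6$. Work for as long as $\|\delta\|_\infty\le TD$ and every coordinate of $\delta$ in the earlier blocks has moved by at most $m^{-6}D$ since $\tau_{j-1}$. Lemma 5 gives

$$b=u\sum_{k<j}\operatorname{Cov}_{j-1}\big(F(a_{j-1}),a_k\big)\,\delta_{k,1}+\operatorname{Cov}_{j-1}\big(F(a_{j-1}),A_\theta\big)+\tilde\kappa D.$$

Taylor's theorem and (14) show that

$$\operatorname{Cov}_{j-1}\big(F(a_{j-1}),a_{j-1}\big)=\frac{\cos(\hat a_{j-1}/\Lambda)}{2\Lambda}\operatorname{Var}_{j-1}(a_{j-1})+O(\Lambda^{-2}).$$

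The standard deviation of $F(a_{j-1})$ is at most $C/\Lambda$. By Cauchy–Schwarz and the induction hypothesis, all other terms in $b$ total at most $Cm^{-5}D/\Lambda$. Thus $b$ has constant sign, and

$$\frac D{Cm^2\Lambda}\le|b|\le\frac{CD}\Lambda.$$

Applying Lemma 4 to (15), and recalling that $W=\Lambda^2$, we obtain

$$|\delta_{j,1}|\le B\Lambda D,\qquad\|\delta_j'\|_\infty\le\frac{BD}{\Lambda T}.\tag{16}$$

It remains to control the feedback into earlier blocks. Their nonleading coordinates have speed $\tilde\kappa D$. For their leading coordinates, apply Cauchy–Schwarz in (7). The standard deviation of $w_{j,1}$ is at most $T\sqrt{\pi(1-\pi)}+C$, so (14) and (16) give

$$|\dot\delta_{k,1}|\le B\Lambda D\big(1+T\sqrt{\pi(1-\pi)}\big).$$

By Lemma 4(i) and Cauchy–Schwarz in time, the integral is at most $B\Lambda D\sqrt{W/T}=BD/\Lambda$. Both temporary bounds are strictly improved, so they hold throughout the stage. The lower bound in Lemma 4(ii) now gives $D_j\ge\Lambda D/B\ge m^6D$. This completes the induction. □

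### A.6 Proof of Theorem 1

Write $a_j(\theta)$ for the $j$th amplitude of the terminal output $\Psi_{p_\theta}(z)$.

**Step 1: the clocks determine the terminal amplitudes.** Fix $\theta$ and let the seed be random. Put $q_j(u)=\max_i\xi_{j,i}(u)/u$. By (2), for almost every $u$,

$$\mathbb E|\dot q_j(u)|\le u^{-2}\,\mathbb E|\langle Q_{i_*},g\rangle|,$$

where $i_*$ is the slot of block $j$ with the largest projection of $uX+g$.

For $u\ge\tau_j$, the mean projection on the true slot exceeds every other mean in that block by at least $T+W-1$. Gaussian tail bounds show that $i_*$ is the true slot except with probability $2e^{-W}$. The true slot is independent of $g$, and the largest absolute noise projection has second moment $O(T^2)$. Therefore $\mathbb E|\dot q_j|\le C/u^2$.

By (4), $q_j(\infty)=a_j(\theta)+\tilde\kappa$. For good seeds, $q_j(\tau_j)=\hat a_j(\theta)$. Markov's inequality and a union bound show that, with probability $1-O(1/m)$,

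$$|a_j(\theta)-\hat a_j(\theta)|\le m^2\qquad(1\le j\le m).\tag{17}$$

**Step 2: a finite tilt separates one amplitude.** Fix $\eta\in[e^{-m},1/2]$. Each $a_j(0)$ has density at most $2/W$ on an interval of length $W\gg\Lambda$. Thus, with probability $1-O(1/m)$, the seed is good, (17) holds at $\theta=0$ and $\theta=\eta$, and $|\cos(a_j(0)/\Lambda)|\ge2m^{-2}$ for all $j$. Fix such a seed.

Call $j$ *quiet* if $|\hat a_j(\theta)-\hat a_j(0)|\le m^3$ for all $\theta\in[0,\eta]$. If every $k<j$ is quiet, Proposition 1 applies throughout $[0,\eta]$. The smooth function $\hat a_j$ then has derivative of size at least $m^{6j}/2$, and in particular it is monotone.

Since $\eta m^{6m}/2>m^3$, some index is not quiet. For the first such index, monotonicity gives $|\hat a_j(\eta)-\hat a_j(0)|>m^3$. By (17), $|a_j(\eta)-a_j(0)|>1$.

**Step 3: the outputs are nearly orthogonal.** The two outputs consequently use different output groups. By (4), their inner product is $O(mT^2)$, whereas every point in the support has squared norm $T^4+O(mT^2)$. Multiply $X$ by $\sqrt d/\max|X|$, and choose $c$ so that $d^{2c}\le m$. This proves (i).

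**Step 4: the derivative persists.** At $\theta=0$, Proposition 1 gives $|\partial_\theta V|\ge m^{6m}/2$ at the end of stage $m$, with probability $1-O(1/m)$. After rescaling, that stage ends by $u=3T^2/\sqrt d\le d^{-1/4}$. The variational equation is

$$\frac d{du}\partial_\theta V=u\operatorname{Cov}(X\mid V)\,\partial_\theta V+\operatorname{Cov}(A,X\mid V).$$

The matrix is positive semidefinite, so $|\partial_\theta V|$ decreases at rate at most $\sqrt d$. This proves (ii). □

## B PROOFS OF THE STABILITY BOUND AND THE COROLLARIES

### B.1 Proof of Theorem 2

Let $\ell=\log(1/\eta)$. The left side is at most $4$, so we may assume that $\ell/\sqrt d$ exceeds a large absolute constant. Set $U=(\ell/\sqrt d)^{1/3}$. Let $V^p,V^q$ be the two flows from the same seed, and put $\Sigma_u=\operatorname{Cov}_p(X\mid V_u^p)$.

**Step 1: typical stretching.** We use the following identity for bounded $X$ (Eldan, 2020; El Alaoui & Montanari, 2022):

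$$\frac d{ds}\,\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid\sqrt sX+g)=-\mathbb E\operatorname{tr}\big[\operatorname{Cov}(X\mid\sqrt sX+g)^2\big].$$

It implies $\int_0^\infty2u\,\mathbb E\|\Sigma_u\|^2\,du\le d$. By Cauchy–Schwarz, $\chi=\int_0^Uu\|\Sigma_u\|\,du$ satisfies $\mathbb E\chi\le U\sqrt d/2$.

**Step 2: the forcing.** Let $q_u$ be the density of $V_u^q$ and $\varphi_d$ the standard Gaussian density. Bayes' rule gives

$$q_u(v)(\mu_q-\mu_p)(v,u)=\int\big(x-\mu_p(v,u)\big)\,\varphi_d(v-ux)\,(q-p)(dx).$$

Hence $R=\int_0^U|\mu_q-\mu_p|(V_u^q,u)\,du$ has mean at most $4\eta U\sqrt d$. By Markov's inequality, the event

$$\{\chi\le\ell/(4e),\ R\le\sqrt\eta\}$$

fails with probability at most $CU\sqrt d/\ell=C/U^2$.

**Step 3: comparison.** If $u\le U$ and $|v-V_u^p|\le1/(2U\sqrt d)$, the posterior at $v$ has density at most $e$ relative to the posterior at $V_u^p$. Its covariance is then at most $e\Sigma_u$. On the event above, Grönwall's inequality gives

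$$|V_u^p-V_u^q|\le Re^{e\chi}\le\eta^{1/4}$$

until the trajectories separate by $1/(2U\sqrt d)$. Since $\eta^{1/4}<1/(2\ell)\le1/(2U\sqrt d)$, they do not separate that far before time $U$. Apply (2) to both flows, and use $|\Psi_p-\Psi_q|^2\le4d$ off the event. This gives $\mathbb E|\Psi_p-\Psi_q|^2\le Cd/U^2$, as claimed. □

### B.2 Proof of Corollary 1

The first head has derivative $\partial_\eta V_{u_1}/u_1$. By Theorem 1(ii), its $L^2$ norm is at least $e^{2d^c}/(2d)$. The posterior response has norm at most $\sqrt d$. For large $d$, their difference has norm at least $e^{d^c}$. □

### B.3 Proof of Corollary 2

By (3), the same denoiser $\mu_p$ is admissible for both targets. The laws of the two training samples are within total variation $1/2$, so their common part has mass at least $1/2$. For every fixed map $\widehat\Psi$, Theorem 1(i) gives

$$\|\widehat\Psi-\Psi_p\|_{L^2}^2+\|\widehat\Psi-\Psi_{p_\eta}\|_{L^2}^2\ge\tfrac12\|\Psi_p-\Psi_{p_\eta}\|_{L^2}^2\ge(1-o(1))\,d.$$

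Integrating over the common part shows that the two risks sum to at least $(1/2-o(1))d$. One of them is therefore at least $d/5$. The final assertion is the bound $\mathrm{TV}(p,p_\eta)\le\eta/2$. □
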